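# PAC Learning from Demonstrations with an Imperfect Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator that is wrong at only $k$ state-action pairs need not make reinforcement learning easy. Jiang (2018) gave guarantees that do not depend on the size of the state-action space. They require adaptive interaction with the real environment, and they promise the optimal value only if the simulator stays optimistic under every partial repair. We show that a few demonstrations can replace both requirements.

Consider a finite MDP with horizon $H$ and known rewards whose total lies in $[0,1]$, and an explicit model that is exact except at $k\ge1$ unknown pairs. From $\tilde O(kH/\epsilon)$ trajectories of any Markov demonstrator, possibly stochastic and suboptimal, our algorithm returns with high probability a mixture of policies whose real value is at least the demonstrator's minus $\epsilon$. It uses no real interaction and no function class, and the sample bound has *no dependence* on the number of states or actions. We show that $\Omega(k/\epsilon)$ demonstrations are necessary, so the bound is tight up to $H$ and a logarithm. We also show that, without demonstrations, Jiang's benchmark is the largest attainable one among benchmarks that do not decrease when correctly modeled actions are added.

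## 1 Introduction

A practitioner who wants to control a real system often has two resources: an imperfect simulator, and a short log of the system being run by a person or an existing controller. Neither suffices alone. Planning in the simulator exploits its mistakes, and cloning the log fails when most states never appear in it.

Jiang (2018) studied the first resource, assuming that the simulator errs at $k$ unknown state-action pairs. A single error can make the simulator useless, because it may hide the only route to the reward. His algorithm therefore competes with the smallest optimal value among the partially repaired simulators, and it uses $\tilde O(k^2H^4/\epsilon^3)$ adaptively collected real episodes. He asked whether his conditions are necessary and whether weaker ones exist.

We first show that, for a learner that has only the simulator and its own episodes, his benchmark is the best of a natural class (Sec. 4). We then add the second resource. Our main result (Sec. 5) is that, when rewards are known, $N$ trajectories of any Markov policy suffice to match that policy's value up to
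$$O\big((k+1)H\log(NH/\delta)/N\big)$$
with probability $1-\delta$, without acting in the real environment. The learner is told neither $k$ nor where the errors are. A wrong pair may lead to an arbitrary distribution over arbitrarily many states.

The rate is $1/N$, although estimating the demonstrator's value has error of order $1/\sqrt N$. For comparison, a learner without demonstrations needs $\Omega(1/\epsilon^2)$ episodes even when an optimistic model overrates just one of two actions (Mannor and Tsitsiklis 2004). Sec. 6 shows that our dependence on $k$ and $\epsilon$ is optimal up to a logarithm.

## 2 Preliminaries

The real environment $M$ is a finite MDP whose states are divided into levels $1,\dots,H$. Action sets may depend on the state. We write $x=(s,a)$ for a state-action pair, $R(x)\ge0$ for its reward, $P_x$ for its distribution over the next level, and $P_xf:=\mathbb E_{s'\sim P_x}f(s')$. Pairs at level $H$ lead to a terminal state, where all value functions are zero. The rewards of any sequence with one pair per level sum to at most $1$. We represent the initial distribution $\mu$ by a dummy pair $x_0$ at level $0$ with $P_{x_0}=\mu$.

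For a policy $\pi$, the symbols $V^\pi$, $Q^\pi$ and $v^\pi:=P_{x_0}V^\pi$ denote values in $M$. A mixture of policies draws one of them at the start of each episode. The optimal value of an MDP $M'$ is $v^\star_{M'}$.

## 3 Problem formulation

The learner has an explicit model $\widehat M$. It agrees with $M$ except that its transitions are $\widehat P_x$.

**Wrong pairs.** For a known tolerance $\xi\in[0,1]$, let
$$\mathcal X:=\{x:\|P_x-\widehat P_x\|_{TV}>\xi\},\qquad k:=|\mathcal X|.$$
The learner knows neither $\mathcal X$ nor $k$.

**Protocol.** The learner receives $N$ independent trajectories, with states and actions, generated in $M$ by an unknown Markov policy $\beta$. This demonstrator may be randomized and arbitrarily suboptimal. We write $q(x)$ for the probability that it visits $x$, with $q(x_0)=1$. The learner has no other access to $M$ or $\beta$.

**Goal: match the demonstrator at any problem size.** We want a policy of value at least $v^\beta-\epsilon$, with $N$ depending only on $k$, $H$, $\epsilon$ and the failure probability. If $\beta$ is optimal, this is the usual PAC objective.

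## 4 Without demonstrations, optimism is the limit

In this section $\xi=0$, and the learner has real episodes of its own choosing instead of demonstrations. For $Z\subseteq\mathcal X$, let $\widehat M_Z$ be the model with the true transitions substituted on $Z$. Jiang's benchmark is
$$v^-(M,\widehat M):=\min_{Z\subseteq\mathcal X}v^\star_{\widehat M_Z}.$$

**Definition 1.** A *benchmark* assigns a number in $[0,1]$ to each $(M,\widehat M)$.

- It is *monotone* if renaming actions leaves it unchanged, and adding an action on which $M$ and $\widehat M$ agree does not decrease it.
- It is *attainable* if, for all $k,H,\epsilon,\delta$, some learner reaches it up to $\epsilon$ with probability $1-\delta$ on every instance of horizon $H$ with at most $k$ wrong pairs, using a number of episodes that depends only on $k,H,\epsilon,\delta$.

The benchmark $v^-$ is monotone, and Theorem 1 of Jiang (2018) shows that it is attainable. The converse also holds.

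**Proposition 1.** *Every monotone, attainable benchmark is at most $v^-$ on every instance.*

The proof (Appendix A) hides each pair that the worst partial repair leaves unfixed among many correctly modeled copies. Exploration cannot find such a pair. A demonstrator that relies on it, however, reveals it.

## 5 Balance against the demonstrations

Suppose a policy is greedy for some function $Q$. Its shortfall relative to $\beta$ is at most a sum over pairs of two factors: the difference in how often the two policies visit the pair, and the Bellman error of $Q$ there. If both are at the level of sampling noise, a wrong pair costs about $1/N$. We aim for this by charging a price at pairs that the learner visits more often than the demonstrator, and paying a subsidy in the opposite case. Three difficulties arise.

1. We must price every pair, since we do not know which are wrong. We arrange for the price at a correct pair to cost almost nothing in total.
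2. The error $(\widehat P_x-P_x)V$ changes with the value function $V$, so balancing visit counts is insufficient. We balance the *signed sum of the value functions* in force at the visits. The accumulated error is then the model's error on one function, which we can test.
3. A pair that fails the test cannot be repaired, because its next-state distribution is too large to learn. We *cut* it, which means that we stop backing values up through it. Whenever the learner reaches it, we restart the demonstrator from the same pair, and the unknown quantity $P_xV$ cancels between the two.

### The algorithm

Let $n$ be the largest multiple of $H$ with $503n\le N$. Form disjoint batches $D_1,D_2,D_3$ of $n$, $500n$ and $2n$ trajectories. Set
$$L:=\lceil\ln(3000n^2H/\delta)\rceil,\qquad K:=400.$$
We have not optimized constants.

Let $m_x$ be the number of visits to $x$ in $D_1$. Call $x$ *heavy* if $m_x\ge24HL$ and *light* otherwise. Put $B_x:=10\max\{m_x,24HL\}$. For heavy $x$:

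- $\widetilde Q(x)$ is the average reward from $x$ onward in $D_1$.
- $\widetilde P_x$ is the empirical distribution of the first $m_x$ successors of $x$ in $D_2$.
- The remaining successors of $x$ in $D_2$ form its *replay queue*.

Each pair keeps a *ledger* $(F_x,b_x,G_x)$, where $F_x$ is a function on the next level and $b_x,G_x$ are numbers. Write $u_x:=F_x/b_x$. Given a value function $V$ on the next level, and with $z:=u_x/2$, a heavy pair *passes* if
$$|\widetilde P_xV-\widehat P_xV|\le\sqrt{L/m_x}+\xi,\tag{1}$$
$$\widetilde P_x(z-z^2)\ge\widehat P_x(z-4z^2)-L/m_x-2\xi.\tag{2}$$

The algorithm simulates two kinds of walks. Both end at the terminal state if they have not stopped earlier.

**Policy walk.** Start at $s\sim\mu$. At state $s$, stop if $\max_aQ(s,a)<0$. Otherwise *record* $x=(s,\pi_t(s))$ and move on. The next state is the first unused entry of the replay queue if $x$ is heavy, and a draw from $\widehat P_x$ if $x$ is light.

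**Demo walk from a source $x$.** Move to the first unused successor of $x$ in $D_3$. At state $s$, stop if $\max_aQ(s,a)>1$. Otherwise read the first unused action $a$ taken at $s$ in $D_3$, and *record* $y=(s,a)$. If $y$ is cut, stop. If not, move to the first unused successor of $y$ in $D_3$ and repeat. The source itself is not recorded.

If a required sample is missing, the algorithm aborts and returns any policy.

---

**Algorithm 1** BALANCE

Initially every pair is *trusted* and has ledger $(0,B_x,0)$. For rounds $t=1,\dots,n$:

1. For $h=H,\dots,1$, process the pairs and then the states of level $h$:
   - If $h<H$ and a heavy trusted pair $x$ does not pass, mark it *cut* permanently and reset its ledger to $(0,B_x,0)$.
   - For trusted $x$, set $f_x=(1+V)/2$, $\;g_x=\widehat P_x(u_xf_x)$, $\;p_x=(1+e^{L-G_x/(9H)})^{-1}$, and
   $$Q(x)=R(x)+\widehat P_xV-Kp_xg_x.$$
   - For cut $x$, set $f_x=1$, so that $F_x$ and $u_x$ remain constant functions. Set $g_x=u_x$ and
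   $$Q(x)=\widetilde Q(x)-KHu_x.$$
   - Choose $\pi_t(s)\in\arg\max_aQ(s,a)$ by a fixed rule. Let $V(s)$ be $\max_aQ(s,a)$ clipped to $[0,1]$.
2. Run one policy walk. The *sources* are $x_0$ and the cut pairs that it recorded.
3. Run one demo walk from each source.
4. Let $\sigma_x$ be the number of times the policy walk recorded $x$, minus the number of times this round's demo walks did. Update
$$F_x\leftarrow F_x+\sigma_xf_x,\qquad b_x\leftarrow b_x+|\sigma_x|,\qquad G_x\leftarrow G_x+\sigma_xg_x-|\sigma_x|g_x^2/2.$$

Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_n$.

---

Each round is one backward pass followed by at most $H+1$ walks. The number of arithmetic operations is therefore polynomial in $N$ and the size of $\widehat M$.

**Theorem 1.** *There is a universal constant $C$ such that, in the setting of Sec. 3, for every Markov demonstrator $\beta$ and every $\delta\in(0,1/2)$, Algorithm 1 satisfies with probability at least $1-\delta$*
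$$v^{\hat\pi}\ \ge\ v^\beta-C\left(\frac{(k+1)H\ln(NH/\delta)}{N}+H\xi\right).$$
*In particular, if $\xi\le\epsilon/(2CH)$, then $\tilde O((k+1)H/\epsilon)$ demonstrations give $v^{\hat\pi}\ge v^\beta-\epsilon$. The hidden logarithm involves only $k,H,1/\epsilon,1/\delta$.*

### Analysis

We may assume $n\ge\max\{H,k\}$, since otherwise the bound is vacuous for large $C$. Write $\kappa:=k+1$. We drop the subscripts $x$ and $t$ when they are clear, and we write $\|u\|^2:=\widehat P_x(u^2)$. There are at most $H$ sources in a round, so $-H\le\sigma\le1$.

**The ideal run.** For each of $D_2$ and $D_3$, give every pair an infinite tape of i.i.d. draws from $P_x$, and every state an infinite tape of i.i.d. draws from $\beta(s)$. All tapes are independent of each other and of $D_1$. Generating trajectories by reading these tapes in order gives the batches their correct law. The samples in a batch are then prefixes of its tapes.

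The *ideal run* is Algorithm 1 with two changes: it reads the infinite tapes, so it never aborts, and it skips the tests outside $\mathcal X$. It cuts only pairs in $\mathcal X$, so it has at most $\kappa$ sources per round. Let $\mathbb E_t$ condition on $D_1$, the test samples, and the walks before round $t$. Under this conditioning $Q$, $V$ and $\pi_t$ are fixed, and unread entries are fresh samples.

Lemmas 3–6 concern the ideal run. All six lemmas are proved in Appendices B–G. For the first, divide the last $n$ trajectories of $D_3$ into $H$ consecutive *blocks* of equal size.

**Lemma 1 (Counts).** *The following event $\mathcal E$ has probability at least $1-2522nHe^{-L}$.*

- *Every pair has $nq(x)\le B_x$ and appears at most $B_x$ times in $D_3$.*
- *Every heavy pair has $nq(x)\ge m_x/3$. It appears at least $81m_x$ times in $D_2$, and at least $m_x/(8H)$ times in each block.*
- *Every heavy $x\in\mathcal X$ has $|\widetilde Q(x)-Q^\beta(x)|\le\sqrt{L/m_x}$.*

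The next lemma says that a price never loses more than a negligible amount, and that it earns revenue when the ledger is far from balance.

**Lemma 2 (Ledgers).** *Always $|u|\le1$ and $|g|\le1$. With sums over the rounds since the ledger was last initialized,*
$$G\ \ge\ \tfrac12b\|u\|^2-\tfrac2B\textstyle\sum_t\sigma^2.\tag{3}$$
*For a trusted pair, also*
$$\textstyle\sum_tp\,(\sigma g-|\sigma|g^2/4)\ \ge\ \max\{0,\,G-9HL\}-9He^{-L}.\tag{4}$$

**Lemma 3 (The data suffice).** *On $\mathcal E$:*

1. *Demo walks read only entries that belong to $D_3$. They record each pair at most as often as it appears in $D_3$.*
2. *While $x$ is trusted, policy walks record it at most $7B_x$ times, and $\sum_t|\sigma_x|\le7B_x$.*
3. *While $x$ is cut, policy walks record it at most $B_x$ times, and $\sum_t|\sigma_x|\le2B_x$.*

*In particular, $\sum_t\sum_x|\sigma_x|\le3nH$.*

Write $\Delta_x:=(\widehat P_x-P_x)V$ for the model's error in the current round.

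**Lemma 4 (Tests).** *With probability at least $1-4n^2e^{-L}$, every skipped test would have passed, and whenever a pair in $\mathcal X$ passes,*
$$|\Delta_x|\le2\sqrt{L/m_x}+\xi,\qquad(\widehat P_x-P_x)u_x\le2\|u_x\|^2+4L/m_x+4\xi.$$

Define the residual
$$e_x:=\begin{cases}\Delta_x-Kp_xg_x,&x\text{ trusted},\\ \widetilde Q(x)-Q^\beta(x)-KHu_x,&x\text{ cut}.\end{cases}$$
At a cut pair the residual is measured against the fixed number $Q^\beta(x)$ and does not involve $V$. This is what restarting the demonstrator achieves. Let $J_t$ count the light pairs of $\mathcal X$ recorded by the policy walk, and put
$$Y_t:=\textstyle\sum_x\sigma_xe_x+2J_t.$$

**Lemma 5 (One round).** $\;v^\beta-v^{\pi_t}\le\mathbb E_tY_t+2H\xi$.

Several demo walks may reach the same cut pair in one round. The last lemma shows that this is rare in aggregate.

**Lemma 6 (Collisions).** *Outside an event of probability $e^{-L}$, $\mathcal E$ implies $\sum_t\sum_{x\text{ cut}}\sigma_x^2/B_x\le63\kappa$.*

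**Proof of Theorem 1.** Let $\gamma:=1/(8K)$ and $\lambda:=\gamma/(6\kappa H)$. In every round of the ideal run,
$$\sum_{\text{trusted}}|\sigma|\le2\kappa H,\qquad\sum_{\text{cut}}|\sigma|\le2\kappa,\qquad J_t\le\kappa.$$
Also $|e_x|\le K+1$ at trusted pairs and $|e_x|\le KH+1$ at cut pairs. Hence $|\lambda Y_t|\le1/2$.

Since $\exp(y-y^2)\le1+y$ for $|y|\le1/2$, the process $\exp\sum_t(\lambda\mathbb E_tY_t-\lambda Y_t-\lambda^2Y_t^2)$ is a supermartingale. With probability at least $1-e^{-L}$, therefore,
$$\sum_t\mathbb E_tY_t\le\sum_t(Y_t+\lambda Y_t^2)+L/\lambda.\tag{5}$$

Assume (5) and the events of Lemmas 1, 4 and 6. The total failure probability is at most $3000n^2He^{-L}\le\delta$. A heavy pair then needs at most $m_x+8B_x=81m_x$ samples from $D_2$, which are available. Demo walks stay within $D_3$, and no test outside $\mathcal X$ fails. So the actual run equals the ideal run.

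By Cauchy–Schwarz,
$$Y_t^2\le6\kappa H\sum_{\text{trusted}}|\sigma|e_x^2+6\kappa\sum_{\text{cut}}|\sigma|e_x^2+12\kappa J_t,$$
and so
$$Y_t+\lambda Y_t^2\le\sum_{\text{trusted}}\big(\sigma e_x+\gamma|\sigma|e_x^2\big)+\sum_{\text{cut}}\Big(\sigma e_x+\frac\gamma H|\sigma|e_x^2\Big)+3J_t.\tag{6}$$
We sum (6) over rounds, one pair at a time.

*Trusted rounds.* We have $\gamma e_x^2\le\Delta^2+Kpg^2/4$. The trusted rounds of $x$ thus contribute at most $A_x-W_x$, where
$$A_x:=\sum_t(\sigma\Delta+|\sigma|\Delta^2),\qquad W_x:=K\sum_tp\,(\sigma g-|\sigma|g^2/4).$$
By (4), $W_x\ge-9KHe^{-L}$. At most $3nH$ pairs ever have $\sigma\ne0$, so the negative parts of the $W_x$ total $O(H)$. There are three cases.

- If $x\notin\mathcal X$, then $|\Delta|\le\xi$. These pairs have total $A_x$ at most $6nH\xi$.
- If $x\in\mathcal X$ is light, then $A_x\le14B_x=O(HL)$. It also contributes at most $7B_x=O(HL)$ to $\sum_tJ_t$.
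- If $x\in\mathcal X$ is heavy, consider its last trusted round, if it has one. That round contributes $O(H)$ to $A_x-W_x$. The earlier rounds are handled next.

Let $(F,b,G)$ be the ledger at the start of that last round, in which $x$ passed. Let $A',W'$ be the sums over the earlier rounds. Since $V=2f-1$, Lemma 4 gives
$$\sum_t\sigma\Delta=2(\widehat P_x-P_x)F\le4b\|u\|^2+8bL/m_x+8b\xi.$$
Lemmas 3 and 4 also give $b\le8B_x=80m_x$ and $\sum_t|\sigma|\Delta^2\le7B_x(8L/m_x+2\xi^2)$. Hence
$$A'\le4b\|u\|^2+O(L+m_x\xi).$$
On the other hand $\sum_t\sigma^2\le7HB_x$, so (3) and (4) give
$$W'\ge\tfrac K2b\|u\|^2-O(HL).$$
As $K\ge8$, the revenue cancels the term $4b\|u\|^2$, and the pair contributes $O(HL+m_x\xi)$.

Since $\sum_xm_x\le nH$, the trusted rounds and the terms $3J_t$ contribute $O(\kappa HL+nH\xi)$ in all.

*Cut rounds.* Put $\nu:=\widetilde Q(x)-Q^\beta(x)$, so $\nu^2\le L/m_x$. We have $(\gamma/H)e_x^2\le\nu^2+KHu^2/4$. In terms of the final ledger, which has $b\le3B_x$, the cut rounds of $x$ contribute at most
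$$\nu F+2B_x\nu^2-KHG\ \le\ \Big(\nu F-\frac{KHF^2}{2b}\Big)+2B_x\nu^2+\frac{2KH}{B_x}\sum_t\sigma^2,$$
using (3). The bracket is at most $\nu^2b/(2KH)\le B_x\nu^2$, and $B_x\nu^2\le10L$. By Lemma 6, all cut pairs together contribute $O(kL+\kappa H)$.

Finally, $L/\lambda=O(\kappa HL)$. Lemma 5 and (5) now give
$$\sum_{t=1}^n(v^\beta-v^{\pi_t})\le O(\kappa HL+nH\xi).$$
Divide by $n\ge N/1006$. ∎

## 6 Can interaction replace some of the demonstrations?

In the worst case it cannot, as long as the interaction budget does not grow with the size of the environment.

**Theorem 2.** *Let $k\ge1$, $0<\epsilon\le1/4$ and $T\ge0$. There is a model with $H=2$, and a family of environments each differing from it at $k$ pairs, with the following property. Any learner that receives $N\le k/(32\epsilon)$ trajectories of an optimal deterministic demonstrator, and runs $T$ real episodes of its own, returns an $\epsilon$-optimal policy with probability at most $1/3$ on some member of the family.*

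**Proof.** There are $k$ initial states $s_1,\dots,s_k$, each with probability $4\epsilon/k$. The remaining mass is on a state of value zero. Each $s_i$ has $8(T+1)$ actions, and the model sends all of them to a state with reward $0$. In reality one action $\theta_i$ leads to a state with reward $1$. Draw the $\theta_i$ independently and uniformly.

Fix $i$. With probability at least $7/8$, no demonstration starts at $s_i$. This event is independent of the $\theta_j$, and given it the demonstrations are independent of $\theta_i$. Until it tries $\theta_i$, the learner then behaves as it would if $s_i$ had no rewarding action. Counting its output policy as one more attempt, it finds $\theta_i$ with probability at most $1/8$.

The expected suboptimality is therefore at least $4\epsilon(7/8)^2\ge3\epsilon$. Suboptimality never exceeds $4\epsilon$, so it is at most $\epsilon$ with probability at most $1/3$. ∎

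## 7 Conclusions and discussions

For a model with $k$ wrong pairs and known rewards, we draw three conclusions.

1. Without demonstrations, the worst partial repair determines the best monotone benchmark that is attainable at every problem size (Proposition 1).
2. With demonstrations from a Markov policy, that policy's value is attainable without optimism or interaction (Theorem 1).
3. The number of demonstrations required lies between $\Omega(k/\epsilon)$ and $\tilde O(kH/\epsilon)$ (Theorems 1 and 2).

We end with related work, the sources of our techniques, and what remains open.

- **Imperfect models.** The closest work is Jiang (2018). The setting is his, as is the idea of testing transitions bottom-up against the current value function. His lower bound for non-interactive learning is consistent with Theorem 1, since our target is the value of the policy that produced the data. Feng, Yin, and Yang (2019) and Wagenmaker et al. (2024) assume a model that is close to reality everywhere, and collect new real samples. Qu et al. (2024) identify the shifted region under separation and reachability assumptions, at a cost polynomial in the numbers of states and actions.

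- **Demonstrations.** Abbeel and Ng (2005) showed that demonstrations can replace explicit exploration, with bounds polynomial in the size of a finite MDP. Rajaraman et al. (2020) obtained a $1/N$ rate in expectation for stochastic experts, up to a logarithm and with linear dependence on the number of states. Theorem 2 adapts their unseen-state argument. Foster, Block, and Misra (2024) replace the number of states by the complexity of a policy class containing the expert. These last two results do not need known rewards. Schlaginhaufen and Kamgarpour (2026) and Zhou et al. (2026) give fast rates for regularized imitation objectives. We know of no earlier guarantee for learning from demonstrations in which the number of simulator errors replaces both the problem size and the complexity of a function class.

- **Techniques.** Adjusting rewards to match visits follows Syed and Schapire (2007). Restarting the expert from the learner's position resembles Ross and Bagnell (2014), who use an interactive expert. Replay queues appear in Mandel et al. (2016), and the tape comparison in Lemma 3 is in the style of Diaconis and Fulton (1991). The product of two errors is the principle behind doubly robust estimation (Dudík, Langford, and Li 2011). Our prices draw on defensive forecasting (Vovk, Takemura, and Shafer 2005) and parameter-free online learning (Orabona and Pál 2016). Reusing a test sample until it first objects is related to the reusable holdout (Dwork et al. 2015).

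- **Limitations.** We do not know whether the factor $H$ is necessary. The proof needs a Markov demonstrator, so it does not cover a log pooled from several different policies. The running time depends on the size of the explicit model. We also promise only to match the demonstrator. It would be useful to keep the $1/N$ rate while competing with better policies that the log covers.

## A Proof of Proposition 1

Fix $(M,\widehat M)$, let $w$ be its benchmark value, and let $Z$ attain the minimum defining $v^-$. Fix $\epsilon,\delta$ and a learner that attains the benchmark with $T$ episodes.

Replace each pair $x\in\mathcal X\setminus Z$ by $r$ copies of its action, all with reward $R(x)$ and model transition $\widehat P_x$. In the new real environment, one uniformly chosen *special* copy has transition $P_x$, and the others have $\widehat P_x$. Every resulting instance arises by adding correct actions and renaming, so its benchmark is at least $w$. All these instances have the same model and $k$ wrong pairs.

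Let $M_0$ be the environment in which every copy has transition $\widehat P_x$. It is $\widehat M_Z$ with duplicated actions, so its optimal value is $v^-$.

Run the learner, and then run its output for one more episode. We can couple the runs in $M_0$ and in the random instance so that they agree until a special copy is played. The run in $M_0$ is independent of which copies are special, so this happens with probability at most $(T+1)H/r$. Comparing expected rewards in the last episode gives
$$(1-\delta)(w-\epsilon)\le v^-+(T+1)H/r.$$
Let $r\to\infty$, and then let $\epsilon,\delta\to0$. ∎

## B Proof of Lemma 1

Let $c$ count the visits to $x$ in $i$ fixed trajectories, and put $a:=iq(x)$. Then $\mathbb Ee^c\le e^{2a}$ and $\mathbb Ee^{-c}\le e^{-a/2}$. Markov's inequality applied to $e^c-1$ gives
$$\Pr(c\ge2a+L)\le\frac{e^{2a}-1}{e^{2a+L}-1}\le4ae^{-L}.$$
The event $c<a/2-L$ is empty unless $a\ge1$, and has probability at most $e^{-L}$. Its probability is thus at most $ae^{-L}$.

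The values of $a$ sum to $iH$ over all pairs. So, except with probability $5iHe^{-L}$, every pair satisfies
$$iq(x)/2-L\le c\le2iq(x)+L.$$
Apply this to $D_1,D_2,D_3$ and the blocks, whose sizes sum to $504n$.

From $D_1$ we get $nq\le2m+2L\le B$. The count in $D_3$ is at most $4nq+L\le8m+9L\le B$. For a heavy pair, $nq\ge(m-L)/2\ge m/3$. Its count in $D_2$ is then at least $250m/3-L\ge81m$, and its count in a block is at least $m/(6H)-L\ge m/(8H)$.

Finally, fix $x\in\mathcal X$ and condition on which trajectories of $D_1$ visit it. Since $\beta$ is Markov, their rewards from $x$ onward are i.i.d. in $[0,1]$ with mean $Q^\beta(x)$. By Hoeffding's inequality and a union bound over $k\le n$ pairs, the last claim fails with probability at most $2ne^{-L}$. ∎

## C Proof of Lemma 2

Since $|f|\le1$, we have $|F|\le\sum_t|\sigma|\le b$. Thus $|u|\le1$ and $|g|\le\|u\|\le1$.

For one update, write $F'=F+\sigma f$ and $b'=b+|\sigma|$. Then $F'=b'u+|\sigma|(\operatorname{sgn}(\sigma)f-u)$, and expanding the square gives
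$$\frac{\|F'\|^2}{2b'}-\frac{\|F\|^2}{2b}=\sigma g-\frac{|\sigma|}2\|u\|^2+\frac{\sigma^2}{2b'}\|\operatorname{sgn}(\sigma)f-u\|^2\le\sigma g-\frac{|\sigma|}2g^2+\frac{2\sigma^2}B.$$
Summing proves (3).

For (4), put $w:=e^{G/(9H)-L}$, so that $p=w/(1+w)$. An update multiplies $w$ by $e^y$, where $y:=(\sigma g-|\sigma|g^2/2)/(9H)$. We have $|y|\le|\sigma g|/(6H)\le1$ and $y^2\le|\sigma|g^2/(36H)$. Therefore
$$\ln\frac{1+we^y}{1+w}\le p(e^y-1)\le p(y+y^2)\le\frac{p\,(\sigma g-|\sigma|g^2/4)}{9H}.$$
Sum over rounds. Initially $\ln(1+w)\le e^{-L}$, and always $\ln(1+w)\ge\max\{0,\,G/(9H)-L\}$. ∎

## D Proof of Lemma 3

Let $c_i(\cdot)$ count the visits to a state or pair in the first $i$ trajectories of $D_3$, and put $i_h:=n+hn/H$. We show by induction on $h$ that demo walks read at most $c_{i_h}(x)$ entries from the tape of each pair $x$ at level $h$. At level $0$ they read exactly $n$.

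Assume the claim at level $h$. The entries read there are among those read by the first $i_h$ trajectories. So demo walks arrive at each state $s$ of level $h+1$ at most $c_{i_h}(s)$ times. They read no more than that many actions at $s$, and hence record each pair $y=(s,a)$ at most $c_{i_h}(y)\le B_y$ times. If $y$ is never cut, each record reads one successor, and the claim follows for $y$.

Suppose $y$ is cut at some point. Afterwards $F=\sum_t\sigma$, and the negative parts of the $\sigma$ total at most $B$. So $b\le3B+F$. A policy walk records $y$ only if $Q(y)\ge0$. This requires $KHF\le b$, and therefore $F\le3B/(KH-1)$. Only such a round can increase $F$, and by at most $1$. Thus always
$$F\le\frac{30m_y}{399H}+1\le\frac{m_y}{8H}.$$

The tape of $y$ is read once per demo record while $y$ is trusted, and once per policy record while it is cut. The number of reads therefore equals the total number of demo records plus the final $F$. By the block counts, this is at most
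$$c_{i_h}(y)+m_y/(8H)\le c_{i_{h+1}}(y).$$
This completes the induction and proves part 1. The number of reads is at most $c_{2n}(y)\le B_y$, so part 3 follows as well.

For part 2, suppose that a trusted pair has had exactly $6B$ rounds with $\sigma=1$. The negative parts total at most $B$, and $1/2\le f\le1$. So $F\ge2B$ pointwise and $7B\le b\le8B$. It follows that $u\ge1/4$ and $g\ge1/8$. By (3),
$$G\ge7B/32-14H\ge9HL,$$
so $p\ge1/2$. Hence $Q(x)\le2-K/16<0$, and the policy walk cannot record $x$ while it remains trusted.

There are therefore at most $6B$ trusted rounds with $\sigma=1$. Every other policy record shares its round with a demo record, and there are at most $B$ of those. This proves part 2.

Policy walks make at most $nH$ records and demo walks at most $2nH$, which gives the last claim. ∎

## E Proof of Lemma 4

Condition on $D_1$. There are at most $n$ heavy pairs. Fix one of them, $x$, and consider the ideal run with the tests at $x$ also skipped. This run never reads the samples that define $\widetilde P_x$. In each of its rounds, $V$ and $z=u_x/2$ are therefore independent of those samples.

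For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$ and $e^{-z+z^2}\le1-z+4z^2$. Hoeffding's inequality and the exponential Markov inequality show that, except with probability $4e^{-L}$ per round,
$$|\widetilde P_xV-P_xV|\le\sqrt{L/m_x},$$
$$P_x(z-4z^2)-L/m_x\ \le\ \widetilde P_x(z-z^2)\ \le\ P_xz+L/m_x.$$
Take a union bound over heavy pairs and rounds. The ideal run agrees with the modified run until the moment $x$ is cut. So these inequalities hold at every test of $x$ that the ideal run performs or skips.

If $x\notin\mathcal X$, replacing $P_x$ by $\widehat P_x$ changes the mean of $V$ by at most $\xi$. It changes the mean of $z-4z^2\in[-3/2,1/16]$ by at most $2\xi$. So (1) and (2) hold.

If $x\in\mathcal X$ passes, then (1) gives the bound on $\Delta_x$, and (2) gives
$$(\widehat P_x-P_x)z\le4\widehat P_x(z^2)+2L/m_x+2\xi.$$
Substitute $z=u_x/2$. ∎

## F Proof of Lemma 5

All expectations are $\mathbb E_t$. The policy walk moves according to $P^\circ_x$, which is $P_x$ at heavy pairs and $\widehat P_x$ at light pairs. Let $d_x:=\|P^\circ_x-P_x\|_{TV}$. Write $\sum_{\rm pol}$ and $\sum_{\rm demo}$ for sums over the records of the two kinds of walks. Then $\sum_{\rm pol}d_x\le J_t+H\xi$.

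First, telescope $V^{\pi_t}$ along the policy walk. It is nonnegative where the walk stops, so
$$v^{\pi_t}\ge\mathbb E\sum_{\rm pol}\big(R(x)+(P_x-P_x^\circ)V^{\pi_t}\big)\ge\mathbb E\sum_{\rm pol}(R(x)-d_x).\tag{7}$$

Next, telescope $V$. It is zero where the walk stops, and $V(s)\le Q(x)$ at each recorded pair $x=(s,a)$. Hence
$$P_{x_0}V\le\mathbb E\sum_{\rm pol}(Q(x)-P_x^\circ V).$$
At a trusted pair, $Q(x)=R(x)+P_xV+e_x$. At a cut pair, $Q(x)=R(x)+P_xV^\beta+e_x$ and $P^\circ_x=P_x$. Rearranging gives
$$v^\beta+\mathbb E\sum_{x\text{ source}}P_x(V-V^\beta)\le\mathbb E\sum_{\rm pol}(R(x)+e_x+d_x).\tag{8}$$

Finally, let $U(s)$ be the expected sum of the residuals that a demo walk records from state $s$ onward. We show $U\le V-V^\beta$ by backward induction. Both sides vanish at the terminal state. If $\max_aQ(s,a)>1$, then $U(s)=0\le1-V^\beta(s)$ and $V(s)=1$. Otherwise $V(s)\ge Q(s,a)$ for every $a$, so
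$$V(s)-V^\beta(s)\ge\mathbb E_{a\sim\beta(s)}\big[Q(s,a)-Q^\beta(s,a)\big].$$
For $y=(s,a)$, the bracket equals $e_y$ if $y$ is cut. If $y$ is trusted, it equals $e_y+P_y(V-V^\beta)\ge e_y+P_yU$. Its average is thus at least $U(s)$, which completes the induction.

Each demo walk begins with a fresh draw from its source, so
$$\mathbb E\sum_{x\text{ source}}P_x(V-V^\beta)\ge\mathbb E\sum_{\rm demo}e_x.\tag{9}$$
Combining (7), (8) and (9) yields
$$v^\beta-v^{\pi_t}\le\mathbb E\Big[\sum_x\sigma_xe_x+2\sum_{\rm pol}d_x\Big]\le\mathbb EY_t+2H\xi.\qquad∎$$

## G Proof of Lemma 6

Let $r_y$ be the number of demo walks that record the cut pair $y$ in the current round. Then
$$\sigma_y^2\le\mathbf 1\{\text{the policy walk records }y\}+r_y+r_y(r_y-1).$$
By Lemma 3, the first two terms contribute at most $2k$ to the sum in the lemma. It remains to bound the sum over rounds of
$$\Gamma_t:=\sum_{y\text{ cut}}r_y(r_y-1)/B_y.$$

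For $x$ cut or $x=x_0$, let $\phi(x,y)$ be the probability that $y$ is the first cut pair visited by $\beta$ after $x$. Then $\sum_y\phi(x,y)\le1$. Decomposing a visit to $y$ by the last cut pair before it (or $x_0$ if there is none) gives
$$\sum_xq(x)\phi(x,y)=q(y).$$

Let $\overline\Gamma_t$ be the expectation of $\Gamma_t$ given the past and the current policy walk. Under this conditioning the demo walks are independent, and the walk from $x$ records $y$ with probability at most $\phi(x,y)$. The sources are distinct. On $\mathcal E$, Cauchy–Schwarz and $nq(y)\le B_y$ give
$$\overline\Gamma_t\le\sum_y\frac1{B_y}\Big(\sum_{x\text{ source}}\phi(x,y)\Big)^2\le\sum_y\frac{q(y)}{B_y}\sum_{x\text{ source}}\frac{\phi(x,y)}{q(x)}\le\sum_{x\text{ source}}\frac1{nq(x)}.$$
The pair $x_0$ is a source $n$ times. A cut pair is a source at most $B_x\le30nq(x)$ times. Hence $\sum_t\overline\Gamma_t\le1+30k$ on $\mathcal E$.

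There are at most $\min\{H,\kappa\}$ demo walks in a round, and each records at most one cut pair. Since $B_y\ge HL$, we always have $0\le\Gamma_t\le\kappa/L$. As $e^w\le1+2w$ on $[0,1]$, the process $\exp\big((L/\kappa)\sum_t(\Gamma_t-2\overline\Gamma_t)\big)$ is a supermartingale. So, except with probability $e^{-L}$,
$$\sum_t\Gamma_t\le2\sum_t\overline\Gamma_t+\kappa.$$
The total is at most $2k+2(1+30k)+\kappa\le63\kappa$. ∎
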